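\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\porder}{porder}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bez}{Bez}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Low Phase-Order Approximation of Sectorial Minimum-Phase Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix phases give an $m\times m$ linear system a Bode phase plot with $m$ curves $\phi_1,\dots,\phi_m$. We determine which plots occur, and how many states each one needs, for real rational systems that are stable, have a stable proper inverse, and are sectorial at every frequency including infinity. A continuous plot with spread below $\pi$ and the natural symmetry is realizable if and only if the elementary symmetric functions of the $e^{2j\phi_k}$ are rational in the frequency. The least McMillan degree of a realization, called the phase-order, is half the degree of their least common denominator. This theorem exposes a hidden convexity in the problem of approximating a plot uniformly by that of a system of order at most $r$. If the optimal error is less than half the smallest gap, modulo $\pi$, between the given curves, then it is attained and equals the feasibility threshold of a system of linear inequalities. When the curves may meet, a similar test gives an approximant within a factor $m$ of the optimum, up to an arbitrarily small additive tolerance, provided that the optimal error is below $\pi/(2m)$. For the plot of a system of order $n$, both tests are semidefinite programs with two blocks of size $m(n+r+1)$.
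\end{abstract}

\begin{keyword}
Matrix phase, phase-order, minimal realization, model reduction, real-rooted polynomial
\MSC[2020] 15A60, 15A22, 41A20, 93B11, 93B20
\end{keyword}
\end{frontmatter}

\section{Introduction}

Zhao, Ringh, Qiu and Khong \cite{ZRQK} defined the phase-rank of a sectorial matrix as the number of its nonzero phases. They proved two phase versions of the Schmidt-Mirsky theorem, one for positive-imaginary matrices and one for a geodesic distance. Kim, Choi and Wei \cite{KCW} have since carried phase-rank approximation over to tensors. These results concern constant matrices and tensors, whereas the motivation in \cite{ZRQK} comes from dynamical systems. Model reduction is the first application proposed there, and the removal of a common sector is another open direction. Applying a matrix theorem at each frequency does not achieve a model reduction, because it controls neither the stability nor the order of the result.

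A system whose frequency response is sectorial has a phase plot, made up of its matrix phases at each frequency \cite{CWKQ}. The phase condition in the small phase theorem depends on the system only through this plot. Two questions therefore arise. Which families of curves are the phase plots of systems with $r$ states? How does one find, among all such systems, one whose plot is closest to a given plot?

For scalar systems, a ratio $n(s)/m(s)$ has the same phase as the polynomial $m(-s)n(s)$, and bounds on the phase are linear in that polynomial. Convex methods for scalar phase matching were developed by Sandberg, Lanzon and Anderson \cite{SLA}. In the multivariable case, the individual curves need not be the phases of any scalar systems, some states may leave no trace in the plot, and two-sided bounds on every phase are nonconvex constraints on a matrix. The multivariable phase matching of Green and Anderson \cite{GA} provides error bounds for a different, matrix-valued notion of phase. We know of no earlier answer to either question for matrix phases.

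We answer the first question completely for real systems that are stable, have a stable proper inverse, and are sectorial at every frequency including infinity. The sector may vary with the frequency, and the curves may cross or coincide. Theorem~\ref{thm:real} shows that the least order of a system with a given plot is an explicit invariant of the plot, its \emph{phase-order}. It also describes the plots of order at most $r$ as zero sets of elements of one finite-dimensional linear space.

For the second question we optimize over this linear space and construct the system afterwards. Theorem~\ref{thm:exact} characterizes the global optimum by linear inequalities, whenever the optimal error is less than half the smallest gap between the given curves. Theorem~\ref{thm:factor} needs no gap and loses a factor $m$, the size of the transfer matrix, provided that the optimal error is below $\pi/(2m)$. In both theorems the poles of the approximant are free, and the given plot need not come from a finite-dimensional system. When it does, the inequalities form a finite semidefinite program.

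Several ideas in the proofs come from elsewhere. Theorem~\ref{thm:real} is a determinantal representation in the spirit of Helton and Vinnikov \cite{HV}. The closest results are those of Geronimo, Iliev and Knese \cite{GIK} and Knese \cite{Knese}, who represent curves of the same type by complex unitary or Hermitian matrices. Here the representing object must instead be a real, stable, sectorial transfer matrix, whose order is half the degree of the curve in the frequency variable. Our first step combines a Hermite matrix with spectral factorization, as in \cite{GKVW}. The second is a descent that resembles the elementary modifications of vector bundles in \cite{Langton}, and the third is a classical Wiener-Hopf argument \cite{CG}. For Theorem~\ref{thm:factor} we split multiple roots by a linear operator, an idea of Nuij \cite{Nuij}. Our operator is a Grace-Szeg\H{o}, or finite free, convolution \cite{MSS} with the polynomial with equally spaced roots used by Suffridge \cite{Suffridge}. The effect of such convolutions on root separation is studied in \cite{BKS,LR}.

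Section~\ref{sec:pre} fixes the notation and states the classical results that we use. Section~\ref{sec:real} treats realization, and Section~\ref{sec:approx} treats approximation. Section~\ref{sec:conc} lists what remains open. The two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Basic Notation}

We write $j=\sqrt{-1}$ and regard $\Rb=\R\cup\{\infty\}$ as a circle. The $k$th elementary symmetric polynomial is $e_k$, and $\one=(1,\dots,1)$. For a vector $x$, we put $\Sigma x=\sum_kx_k$ and $e^{jx}=(e^{jx_k})_k$.

Polynomials and rational functions of $s$ have real coefficients unless stated otherwise. Let $G^\sim(s)=G(-\bar s)^*$, so that $G^\sim(j\omega)=G(j\omega)^*$. For real coefficients, $G^\sim(s)=G(-s)^T$. A rational matrix is \emph{stable} if it is proper and has no pole in the closed right half-plane. Its order $\deg G$ is its McMillan degree.

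We use the following facts from \cite[Chap.~6]{Kailath}. A nonsingular polynomial matrix $M$ with column degrees $k_i$ is column reduced if $M\diag(s^{-k_i})$ is invertible at infinity. This can always be arranged by a unimodular right factor. If $G=NM^{-1}$ is proper, with $N,M$ polynomial, then $\deg G\le\deg\det M$. Equality holds for a coprime fraction, in which $M$ may be taken column reduced. For such a fraction of a nonsingular square $G$, the roots of $\det M$ and $\det N$ are the poles and the finite zeros of $G$.

\subsection{The Phase Plot of a System}

A matrix $A\in\mathbb{C}^{m\times m}$ is \emph{sectorial} if $u^*Au\ne0$ for all $u\ne0$. Equivalently, $A=T^*\diag(e^{jx})T$ for a nonsingular $T$ and a vector $x$ in
\[
\mathcal{A}=\{x\in\R^m\mid x_1\ge\dots\ge x_m>x_1-\pi\}.
\]
The entries of $x$ are the phases of $A$. The vector $x$ is unique up to adding a multiple of $2\pi\one$, it depends locally continuously on $A$, and each $u^*Au$ with $u\neq 0$ has an argument in $[x_m,x_1]$; see \cite{WCKQ}.

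\begin{definition}\label{def:plot}
A \emph{phase plot} of size $m$ is a continuous map $\phi:\Rb\to\mathcal{A}$ such that $\phi_k(-\omega)=-\phi_{m+1-k}(\omega)$ for all $k$ and $\omega$. A rational matrix $R$ without poles on $j\Rb$ \emph{has the plot} $\phi$, written $\phi(R)=\phi$, if $R(j\omega)$ is congruent to $\diag(e^{j\phi(\omega)})$ for every $\omega\in\Rb$.
\end{definition}

Let $\mathcal{G}_m$ be the set of $m\times m$ real rational matrices $G$ such that $G$ and $G^{-1}$ are stable, $G(j\omega)$ is sectorial for all $\omega\in\Rb$, and $G(0)+G(0)^T>0$. The last condition only fixes a sign, since a real sectorial matrix has a definite symmetric part.

Every $G\in\mathcal{G}_m$ has exactly one plot. To see this, choose the phases of $G(0)$ in $(-\pi/2,\pi/2)$ and continue them along $\R$. The symmetry holds because $G$ is real. The limits at $\pm\infty$ differ by a multiple of $2\pi\one$. This multiple is zero, since $\Sigma\phi$ is an argument of $\det G$, which has winding number zero. Conversely, by the argument principle, a stable $G$ that has a plot belongs to $\mathcal{G}_m$. In particular, $\mathcal{G}_m$ contains every stable $G$ with $G(j\omega)+G(j\omega)^*>0$ on $\Rb$.

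\subsection{Three Classical Results}

\begin{lemma}[Spectral factorization \cite{Youla}]\label{lem:spec}
Let $H=H^\sim$ be real rational, with $H(j\omega)>0$ for all but finitely many $\omega$. Then $H=F^\sim F$ for a square real rational matrix $F$.
\end{lemma}

\begin{lemma}[Wiener-Hopf factorization \cite{CG}]\label{lem:WH}
Let $R$ be a square rational matrix such that $R$ and $R^{-1}$ have no poles on $j\Rb$. Then $R=Y^\sim\diag(z^{\kappa_i})X$, where $z=(1-s)/(1+s)$, the $\kappa_i$ are integers, and $X^{\pm1},Y^{\pm1}$ are stable rational matrices, possibly with complex coefficients.
\end{lemma}

\begin{lemma}[Grace-Walsh-Szeg\H{o} \cite{RS}]\label{lem:GWS}
If the complex polynomial $\sum_{k=0}^mh_k\lambda^k$ has no zero in an open or closed disc $\Omega$, then $\sum_{k=0}^mh_k\binom mk^{-1}e_k(\lambda_1,\dots,\lambda_m)$ has no zero in $\Omega^m$.
\end{lemma}

\section{Minimal Realization of Phase Plots}\label{sec:real}
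\subsection{Definition of Phase-Order}

The \emph{characteristic polynomial} of a phase plot $\phi$ is
\[
\chi_\phi(j\omega,\lambda)=\prod_{k=1}^m\bigl(\lambda-e^{2j\phi_k(\omega)}\bigr).
\]
If its coefficients are rational functions of $s=j\omega$, then the symmetry of $\phi$ makes them real rational.

\begin{definition}
If the coefficients of $\chi_\phi$ are rational, let $d_\phi(s)$ be their monic least common denominator. The \emph{phase-order} of $\phi$ is
\[
\porder(\phi):=\tfrac12\deg d_\phi .
\]
If they are not all rational, we put $\porder(\phi):=\infty$.
\end{definition}

For $A=T^*\diag(e^{jx})T$, the matrix $(A^*)^{-1}A$ is similar to $\diag(e^{2jx})$. Hence, if a rational matrix $W$ is congruent to $\diag(e^{j\phi(\omega)})$ at every finite $j\omega$, then
\begin{equation}\label{eq:pencil}
\det(\lambda W^\sim-W)=\det W^\sim\cdot\chi_\phi(s,\lambda).
\end{equation}
The phase-order of $\phi(G)$ can thus be found from $G$ by rational operations alone.

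We also need a real version of $\chi_\phi$. Let $\mathcal{T}_m$ be the space of real homogeneous polynomials of degree $m$ in $(\cos\theta,\sin\theta)$. A nonzero element has at most $m$ zeros modulo $\pi$, counted with multiplicity. For $x\in\R^m$, define $f_x\in\mathcal{T}_m$ by
\begin{equation}\label{eq:fx}
f_x(\theta)=\prod_{k=1}^m\sin(\theta-x_k)
=(2j)^{-m}e^{-j\Sigma x}e^{-jm\theta}\prod_{k=1}^m\bigl(e^{2j\theta}-e^{2jx_k}\bigr).
\end{equation}
Let $\mathcal{V}_r$ be the real linear space of functions
\[
q(\omega,\theta)=(1+\omega^2)^{-r}\sum_{a=0}^{2r}\omega^aq_a(\theta),\qquad q_a\in\mathcal{T}_m,
\]
that satisfy $q(-\omega,-\theta)=(-1)^mq(\omega,\theta)$. Its elements extend continuously to $\omega=\infty$, and $\mathcal{V}_r\subset\mathcal{V}_{r+1}$.

\subsection{Solution to the Realization Problem}

\begin{theorem}\label{thm:real}
Let $\phi$ be a phase plot of size $m$, and let $r\ge0$ be an integer. The following statements are equivalent.
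\begin{enumerate}
\item[(a)] There is a $G\in\mathcal{G}_m$ with $\phi(G)=\phi$ and $\deg G\le r$.
\item[(b)] There is a positive function $c$ on $\Rb$ such that $c(\omega)f_{\phi(\omega)}(\theta)$ belongs to $\mathcal{V}_r$.
\item[(c)] $\porder(\phi)\le r$.
\end{enumerate}
Moreover, whenever $\porder(\phi)$ is finite,
\[
\min\{\deg G\mid G\in\mathcal{G}_m,\ \phi(G)=\phi\}=\porder(\phi).
\]
\end{theorem}
\begin{proof}
See \ref{app:real}.
\end{proof}

Thus no condition beyond (c) is needed to make the realization real, stable and minimum-phase. The next example shows that the phase-order can be far below the order, and that the theorem does not reduce to $m$ scalar problems.

\begin{example}\label{ex:tri}
Let $b$ be a stable scalar function with $|b|<2$ on $j\Rb$, and let
\[
G=\begin{bmatrix}1&b\\0&1\end{bmatrix}\in\mathcal{G}_2 .
\]
The phases are $\pm\arcsin(|b|/2)$, and $\chi_\phi=\lambda^2-(2-bb^\sim)\lambda+1$. If $b$ is all-pass of degree $n$, then $G$ has order $n$ and its plot has phase-order $0$. If $b=1/(s+1)$, the phase-order is $1$. In this case the discriminant of $\chi_\phi$ is $(4s^2-3)/(1-s^2)^2$, which is not a square. Hence no diagonal system, of any order, has the same plot.
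\end{example}

\begin{remark}\label{rem:nmp}
The order formula fails without the minimum-phase assumption. The function $g=(1-s^2)/(1+s+s^2)$ is stable and nonzero on $j\Rb$, and $g/g^\sim=(1-s+s^2)/(1+s+s^2)$ has a denominator of degree two. Yet no real function $h$ of order one has the same phase, because $h/h^\sim$ has only real poles.
\end{remark}

A scalar minimum-phase system is determined by its phase up to a positive constant. In the multivariable case, the plot still determines the poles and zeros of every realization of least order.

\begin{corollary}\label{cor:poles}
Let $G\in\mathcal{G}_m$ have the plot $\phi$, with $\deg G=\porder(\phi)=r$. Then $d_\phi$ has $r$ roots in each open half-plane. Those on the left are the poles of $G$, and the negatives of those on the right are the zeros of $G$.
\end{corollary}
\begin{proof}
Take a coprime fraction $G=NM^{-1}$ and apply \eqref{eq:pencil} to the polynomial matrix $W=M^\sim N=M^\sim GM$. It follows that $d_\phi$ divides $\det N^\sim\det M$. Both have degree $2r$.
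\end{proof}

A bound on the phase-rank allows one to reduce the number of dynamic channels at no cost in order.

\begin{corollary}\label{cor:prank}
Suppose that $\porder(\phi)=r<\infty$ and that $\phi(\omega)$ has at most $\ell$ nonzero entries for each $\omega$, where $1\le\ell<m$. Then $\phi$ is the plot of $\diag(G_1,I_{m-\ell})$ for some $G_1\in\mathcal{G}_\ell$ of order $r$.
\end{corollary}
\begin{proof}
The ordered roots of the polynomial $t^{\ell-m}\prod_k(t-\phi_k(\omega))$ form a phase plot $\psi$ of size $\ell$, and $\chi_\phi=(\lambda-1)^{m-\ell}\chi_\psi$. The coefficients of either characteristic polynomial are constant linear combinations of those of the other. Hence $d_\psi=d_\phi$, and Theorem~\ref{thm:real} applies to $\psi$.
\end{proof}

\section{Low Phase-Order Approximation}\label{sec:approx}
\subsection{Problem Formulation}

For two plots of the same size, let $\|\phi-\psi\|=\max_{\omega,k}|\phi_k(\omega)-\psi_k(\omega)|$.

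\begin{problem}[Low Phase-Order Approximation]\label{prob}
Given a phase plot $\phi$ of size $m$ and an integer $r\ge0$, determine
\[
\err_r(\phi):=\inf\{\|\phi-\phi(E)\|\mid E\in\mathcal{G}_m,\ \deg E\le r\},
\]
and find an $E$ that attains or approaches this value.
\end{problem}

Model reduction is the case $\phi=\phi(G)$ with $\deg G>r$. The criterion compares the phase curves only. It does not compare gains, or the directions in which the phases are attained.

\subsection{Exact Solution for Separated Phases}

For $x\in\mathcal{A}$, put $x_{m+1}:=x_1-\pi$ and $\gap(x):=\min_{1\le k\le m}(x_k-x_{k+1})$. For a plot, let $\gap(\phi):=\min_\omega\gap(\phi(\omega))$. This number is positive exactly when no two curves meet.

Given $\epsilon>0$, consider the following inequalities, which are linear in the unknown $q\in\mathcal{V}_r$:
\begin{equation}\label{eq:LP}
\begin{aligned}
(-1)^{k-1}\,q(\omega,\phi_k(\omega)+\epsilon)&>0,\\
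(-1)^{k}\,q(\omega,\phi_k(\omega)-\epsilon)&>0,
\end{aligned}
\qquad 1\le k\le m,\quad\omega\in\Rb .
\end{equation}
We denote this system by $\mathcal{L}_r(\phi,\epsilon)$.

\begin{theorem}\label{thm:exact}
Let $\phi$ be a phase plot, and let $0<2\epsilon\le\gap(\phi)$. Then $\err_r(\phi)<\epsilon$ if and only if $\mathcal{L}_r(\phi,\epsilon)$ is feasible. For every solution $q$, the zeros of $q(\omega,\cdot)$ in the intervals $(\phi_k(\omega)-\epsilon,\phi_k(\omega)+\epsilon)$ form the plot of some $E\in\mathcal{G}_m$ with $\deg E\le r$.

If $2\err_r(\phi)<\gap(\phi)$, then the infimum in Problem~\ref{prob} is attained, and
\[
\err_r(\phi)=\inf\{\epsilon\in(0,\tfrac12\gap(\phi)]\mid\mathcal{L}_r(\phi,\epsilon)\text{ is feasible}\}.
\]
\end{theorem}
\begin{proof}
At each frequency, the $m$ open intervals in the statement are disjoint and lie in an open interval of length $\pi$.

Let $E\in\mathcal{G}_m$ have order at most $r$ and a plot $\psi$ with $\|\psi-\phi\|<\epsilon$. Take $q=cf_\psi\in\mathcal{V}_r$ from Theorem~\ref{thm:real}(b). At $\theta=\phi_k\pm\epsilon$, all the numbers $\theta-\psi_l$ are nonzero and lie in $(-\pi,\pi)$. Exactly $k-1$ of them are negative at $\phi_k+\epsilon$, and exactly $k$ at $\phi_k-\epsilon$. This gives \eqref{eq:LP}.

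Conversely, let $q$ satisfy \eqref{eq:LP}. Then $q(\omega,\cdot)$ has a zero $\psi_k(\omega)$ in the $k$th interval, for each $k$. These $m$ zeros are distinct modulo $\pi$, so they are simple and there are no others. Hence $\psi$ is continuous with values in $\mathcal{A}$, and it inherits the symmetry of Definition~\ref{def:plot} from $q$ and $\phi$. Moreover $q=cf_\psi$, and evaluation at $\phi_1+\epsilon$ shows that $c>0$. Theorem~\ref{thm:real} now provides $E$, and $\|\psi-\phi\|<\epsilon$ by compactness of $\Rb$. The formula for $\err_r(\phi)$ follows.

It remains to prove attainment. Put $\epsilon_0=\err_r(\phi)$. The closed intervals $[\phi_k-\epsilon_0,\phi_k+\epsilon_0]$ are disjoint modulo $\pi$. Take the plots $\psi^{(i)}$ of a minimizing sequence, and scale $q_i=c_if_{\psi^{(i)}}$ to have norm one in $\mathcal{V}_r$. Along a subsequence, $q_i\to q\ne0$. For all but finitely many $\omega$ we have $q(\omega,\cdot)\ne0$. At such an $\omega$, any accumulation point $x$ of $\psi^{(i)}(\omega)$ has its entries in the closed intervals, and $q(\omega,\cdot)$ is a positive multiple of $f_x$. This determines $x$, so $\psi^{(i)}(\omega)$ converges to a limit $\psi(\omega)$.

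By \eqref{eq:fx}, the coefficients of $\prod_k(\lambda-e^{2j\psi_k})$ are rational, with a common denominator of degree at most $2r$. They are bounded, so they extend continuously to $\Rb$. The roots stay in disjoint closed arcs, and therefore $\psi$ extends to a phase plot with $\|\psi-\phi\|\le\epsilon_0$ and $\porder(\psi)\le r$. Theorem~\ref{thm:real} gives an optimal $E$.
\end{proof}

\begin{remark}
The first part of the proof works frequency by frequency. It therefore also decides whether an order-$r$ approximant meets an even continuous tolerance $\epsilon(\omega)$, provided that $0<2\epsilon(\omega)\le\gap(\phi(\omega))$.
\end{remark}

\subsection{Approximate Solution for Phases That May Meet}

When two curves meet, convexity is lost even at a single frequency.

\begin{example}
For small $a>0$, both $(a,a)$ and $(-a,-a)$ are close to $(0,0)$. However, $f_{(a,a)}+f_{(-a,-a)}=\sin^2(\theta-a)+\sin^2(\theta+a)$ has no real zero.
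\end{example}

We restore convexity by pushing the curves apart in a way that does not increase the phase-order. Let $\rho=(m-1,m-3,\dots,1-m)$. For $\eta>0$, define a linear operator $S_\eta$ by
\[
S_\eta e^{j(m-2k)\theta}=\mu_ke^{j(m-2k)\theta},\qquad
\mu_k=\binom mk^{-1}e_k(e^{2j\eta\rho}),\qquad 0\le k\le m .
\]
Since $-\rho$ is a permutation of $\rho$, the numbers $\mu_k=\mu_{m-k}$ are real. Thus $S_\eta$ maps $\mathcal{T}_m$ to itself and commutes with $\theta\mapsto-\theta$. Acting in the variable $\theta$, it maps $\mathcal{V}_r$ to itself.

\begin{lemma}\label{lem:smooth}
Let $0<\eta\le\pi/(2m)$. For every $x\in\mathcal{A}$ there is a unique $x^\eta\in\mathcal{A}$ with $S_\eta f_x=f_{x^\eta}$ and $\Sigma x^\eta=\Sigma x$. For all $x,\tilde x\in\mathcal{A}$,
\begin{enumerate}
\item[(a)] $\gap(x^\eta)\ge2\eta$;
\item[(b)] $\|x^\eta-\tilde x^\eta\|_\infty\le\|x-\tilde x\|_\infty$;
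\item[(c)] $\|x^\eta-x\|_\infty\le(m-1)\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:smooth}.
\end{proof}

For a phase plot $\phi$, put $\phi^\eta(\omega):=\phi(\omega)^\eta$. This is again a phase plot. It is continuous by (b), and its symmetry follows from uniqueness, since $S_\eta$ commutes with reflection. If $cf_\phi\in\mathcal{V}_r$, then $cf_{\phi^\eta}=S_\eta(cf_\phi)\in\mathcal{V}_r$. Theorem~\ref{thm:real} therefore gives
\begin{equation}\label{eq:noincrease}
\porder(\phi^\eta)\le\porder(\phi).
\end{equation}

\begin{theorem}\label{thm:factor}
Let $\phi$ be any phase plot of size $m$, and let $0<\epsilon\le\pi/(2m)$.
\begin{enumerate}
\item[(a)] If $\mathcal{L}_r(\phi^\epsilon,\epsilon)$ is infeasible, then $\err_r(\phi)\ge\epsilon$.
\item[(b)] If it is feasible, then every solution yields an $E\in\mathcal{G}_m$ with $\deg E\le r$ and $\|\phi-\phi(E)\|<m\epsilon$.
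\end{enumerate}
Consequently, if $\err_r(\phi)<\pi/(2m)$ and $0<\delta<\pi/(2m)$, then $1+\lceil\log_2(\pi/(2m\delta))\rceil$ such tests yield an $E\in\mathcal{G}_m$ with $\deg E\le r$ and
\[
\|\phi-\phi(E)\|<m\,(\err_r(\phi)+\delta).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:smooth}(a), Theorem~\ref{thm:exact} applies to $\phi^\epsilon$ with tolerance $\epsilon$. Suppose that $\err_r(\phi)<\epsilon$, and choose $\psi$ with $\porder(\psi)\le r$ and $\|\psi-\phi\|<\epsilon$. By \eqref{eq:noincrease} and Lemma~\ref{lem:smooth}(b), $\porder(\psi^\epsilon)\le r$ and $\|\psi^\epsilon-\phi^\epsilon\|<\epsilon$. Hence $\mathcal{L}_r(\phi^\epsilon,\epsilon)$ is feasible, which proves (a).

A solution yields an $E$ with $\|\phi^\epsilon-\phi(E)\|<\epsilon$. By Lemma~\ref{lem:smooth}(c), $\|\phi-\phi(E)\|<\epsilon+(m-1)\epsilon$, which proves (b).

For the last claim, start from $[a,b]=[0,\pi/(2m)]$. The test at $b$ is feasible by (a). Test the midpoint, let it replace $b$ if feasible and $a$ otherwise, and repeat. At all times $a\le\err_r(\phi)$ and the test at $b$ is feasible. Stop when $b-a\le\delta$, and apply (b).
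\end{proof}

\begin{remark}
If all values of $\phi$ lie in $(-\pi/2,\pi/2)$, the restriction on $\err_r(\phi)$ is unnecessary. Indeed, when the first test is infeasible, $E=I$ has error less than $\pi/2\le m\err_r(\phi)$.

For a general plot, the restriction holds for all large $r$. The function $f_{\phi^\epsilon}$ satisfies the strict inequalities of $\mathcal{L}_r(\phi^\epsilon,\epsilon)$. By the Weierstrass theorem in the variable $2\arctan\omega$, it is a uniform limit of elements of $\bigcup_r\mathcal{V}_r$. Hence $\err_r(\phi)\to0$. In particular, if the curves do not meet, Theorem~\ref{thm:exact} solves Problem~\ref{prob} for all large $r$.
\end{remark}

The case in which all the curves coincide reduces exactly to a scalar problem.

\begin{corollary}\label{cor:band}
For every $E\in\mathcal{G}_m$ of order at most $r$, there is a $g\in\mathcal{G}_1$ of order at most $\lfloor r/m\rfloor$ with $\phi_m(E)\le\phi(g)\le\phi_1(E)$ at all frequencies. Hence $\err_r(\varphi\one)=\err_{\lfloor r/m\rfloor}(\varphi)$ for every scalar plot $\varphi$.
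\end{corollary}
\begin{proof}
Let $E=NM^{-1}$ be coprime with $M$ column reduced. Some column $u$ of $M$ has degree $l\le r/m$. The function $w=u^\sim Eu$ is a polynomial, and $w(j\omega)/(1+\omega^2)^l$ is continuous and nonzero on $\Rb$. So $\deg w=2l$. The argument of $w(j\omega)$ in $[\phi_m(E),\phi_1(E)]$ is a scalar plot with characteristic polynomial $\lambda-w/w^\sim$. Its phase-order is at most $l$, and Theorem~\ref{thm:real} gives $g$. This proves one inequality between the two errors. For the other, use the approximants $gI_m$.
\end{proof}

\subsection{Connections to Semidefinite Programming and Low-Rank Approximation}

For $f,g\in\mathcal{T}_m$, the Bezoutian $\Bez(f,g)$ is the real symmetric $m\times m$ matrix defined by
\[
\frac{f(\theta)g(\vartheta)-f(\vartheta)g(\theta)}{\sin(\theta-\vartheta)}
=u(\theta)^T\Bez(f,g)\,u(\vartheta),\qquad
u(\theta)=\bigl[\cos^b\theta\,\sin^{m-1-b}\theta\bigr]_{b=0}^{m-1}.
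\]
It turns the infinitely many inequalities \eqref{eq:LP} into a finite problem.

\begin{theorem}\label{thm:sdp}
Let $\phi$ be a phase plot with $p=cf_\phi\in\mathcal{V}_n$ for some $c>0$, and let $0<2\epsilon\le\gap(\phi)$. Put $J(\omega)=[1,\omega,\dots,\omega^{n+r}]^T\otimes I_m$. Then $\mathcal{L}_r(\phi,\epsilon)$ is feasible if and only if there are $q\in\mathcal{V}_r$ and real positive semidefinite matrices $Z_+,Z_-$ of size $m(n+r+1)$ such that, as polynomials in $\omega$,
\[
(1+\omega^2)^{n+r}\Bigl(\pm\Bez\bigl(p(\omega,\cdot),q(\omega,\cdot\pm\epsilon)\bigr)-I_m\Bigr)=J(\omega)^TZ_\pm J(\omega).
\]
Every such $q$ solves $\mathcal{L}_r(\phi,\epsilon)$.
\end{theorem}
\begin{proof}
Fix $\omega$ and let $f=p(\omega,\cdot)$. The $\phi_k$ are distinct modulo $\pi$, so the vectors $u(\phi_k)$ form a basis of $\R^m$. In this basis the form $\Bez(f,g)$ is diagonal, with entries $f'(\phi_k)g(\phi_k)$. The sign of $f'(\phi_k)$ is $(-1)^{k-1}$. Thus \eqref{eq:LP} says that both matrices $\pm\Bez(p(\omega,\cdot),q(\omega,\cdot\pm\epsilon))$ are positive definite on $\Rb$. By compactness, and after scaling $q$, we may require them to be at least $I_m$. Finally, a real symmetric matrix polynomial of degree at most $2(n+r)$ is positive semidefinite on $\R$ if and only if it is a sum of squares \cite{CLR}, that is, of the form $J^TZJ$ with $Z\ge0$.
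\end{proof}

For $\phi=\phi(G)$ with $\deg G=n$, formula \eqref{eq:form} below gives $p$ explicitly. For the test in Theorem~\ref{thm:factor}, one replaces $p$ by $S_\epsilon p$.

The phase-order is also the rank of an operator, so ordinary low-rank approximation gives a lower bound on the error. Define a column function $v_\phi$ with entries $\bigl(k\binom mk\bigr)^{-1}e_k(e^{2j\phi})$, $1\le k\le m$. Let $\Gamma_\phi$ be the Hankel operator that maps $u\in\mathcal{H}_2^\perp$ to the projection of $v_\phi u$ onto $\mathcal{H}_2^m$. Here $\mathcal{H}_2$ is the Hardy space of the right half-plane.

\begin{corollary}
If $\porder(\phi)$ is finite, then it equals the rank of $\Gamma_\phi$. For every phase plot $\phi$, the singular values of $\Gamma_\phi$ satisfy
\[
\sigma_{r+1}(\Gamma_\phi)\le2\sqrt m\,\err_r(\phi).
\]
\end{corollary}
\begin{proof}
By Kronecker's theorem \cite{Peller}, the rank is the McMillan degree of the stable part of $v_\phi$. For a single column, this is the number of left half-plane roots of the least common denominator $d_\phi$. The first claim now follows from Theorem~\ref{thm:real} and Corollary~\ref{cor:poles}. For any plot $\psi$, each entry of $v_\phi-v_\psi$ is bounded by $2\|\phi-\psi\|$. If $\porder(\psi)\le r$, it follows that $\sigma_{r+1}(\Gamma_\phi)\le\|\Gamma_\phi-\Gamma_\psi\|\le2\sqrt m\,\|\phi-\psi\|$.
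\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

For the class $\mathcal{G}_m$, we have characterized the phase plots of each order and found the least order of a realization. Optimal reduction of a plot then becomes a sequence of convex feasibility tests. The tests are exact for errors below half the gap between the curves. Without any gap, they lose at most a factor $m$ for errors below $\pi/(2m)$.

We do not know whether Problem~\ref{prob} has an efficient exact solution when the curves meet, or whether the factor $m$ can be replaced by a constant. Systems with zeros in the closed right half-plane or at infinity are not covered, and Remark~\ref{rem:nmp} shows that the order formula has to change for some of them. It would also be useful to know how far the remaining freedom in the realization can be used to match gains and directions.

\appendix
\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

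We need an elementary part of Kronecker's theory of singular pencils.

\begin{lemma}\label{lem:pencil}
Let $A,B$ be $m\times m$ matrices over a field $\mathbb{K}$ such that $\det(\lambda A-B)$ is the zero polynomial. Then there are $k\in\{1,\dots,m\}$ and $L,K\in SL_m(\mathbb{K})$ such that the $(a,b)$ entries of $LAK$ and $LBK$ vanish whenever $a\ge k$ and $b\le k$.
\end{lemma}
\begin{proof}
Choose a polynomial null vector $\sum_{i=0}^lx_i\lambda^i$ of $\lambda A-B$ with $x_0\ne0$. Then $Bx_0=0$, $Ax_{i-1}=Bx_i$ for $1\le i\le l$, and $Ax_l=0$. Let $\mathcal{X}$ be the span of the $x_i$, and let $k=\dim\mathcal{X}$. These relations give $A\mathcal{X}=B\mathcal{X}$ and $\dim B\mathcal{X}\le k-1$. Choose an invertible $K$ whose first $k$ columns span $\mathcal{X}$. Choose an invertible $L$ that maps $B\mathcal{X}$ into the span of the first $k-1$ coordinate vectors. Scaling a column of $K$ and a row of $L$ makes both determinants one.
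\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\emph{(a) implies (b).} Let $G=NM^{-1}$ be coprime, let $n=\deg G$, and put $W=M^\sim N=M^\sim GM$. For finite $\omega$, the matrix $W(j\omega)$ is congruent to $\diag(e^{j\phi(\omega)})$. Hence
\begin{equation}\label{eq:form}
p(\omega,\theta):=(1+\omega^2)^{-n}\det\frac{e^{j\theta}W(j\omega)^*-e^{-j\theta}W(j\omega)}{2j}=c(\omega)f_{\phi(\omega)}(\theta),
\end{equation}
where $c(\omega)=(1+\omega^2)^{-n}|\det M(j\omega)|^2\,|\det G(j\omega)|$. The function $c$ is even, continuous and positive on $\Rb$. The determinant in \eqref{eq:form} is a polynomial in $\omega$ with coefficients in $\mathcal{T}_m$. Its degree is at most $2n$, because $p$ is bounded. The symmetry of $\phi$ gives $p(-\omega,-\theta)=(-1)^mp(\omega,\theta)$. Thus $p\in\mathcal{V}_n\subset\mathcal{V}_r$.

\medskip
\emph{(b) implies (c).} The function $(1+\omega^2)^re^{jm\theta}c(\omega)f_{\phi(\omega)}(\theta)$ is a polynomial in $\lambda=e^{2j\theta}$. Its coefficients are complex polynomials in $\omega$ of degree at most $2r$. By \eqref{eq:fx}, dividing it by its leading coefficient gives $\chi_\phi$. Hence $\deg d_\phi\le2r$.

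\medskip
\emph{(c) implies (a).} We construct a $G\in\mathcal{G}_m$ with the plot $\phi$ and $2\deg G\le\deg d_\phi$. Together with the two implications above, this also proves the formula for the minimum.

\medskip
\emph{Step 1: a realization with no control of stability or order.}
Factor $\chi_\phi$ into monic irreducible polynomials in $\lambda$ over the field $\R(s)$. Let $h$ be one factor, of degree $l$. Its discriminant is nonzero. So for all but finitely many $\omega$, the polynomial $h(j\omega,\cdot)$ has $l$ distinct roots $\lambda_1,\dots,\lambda_l$, all of modulus one.

Let $C$ be the matrix of multiplication by $\lambda$ on $\R(s)[\lambda]/(h)$ in the basis $1,\lambda,\dots,\lambda^{l-1}$. It is invertible, and
\[
H:=\bigl[\operatorname{tr}C^{\,b-a}\bigr]_{a,b=0}^{l-1}
\]
is real rational. At the frequencies above, the Vandermonde matrix $Q=[\lambda_i^b]$ is nonsingular and satisfies $QC=\diag(\lambda_i)Q$ and $H=Q^*Q$. Therefore $H>0$ and $C^*HC=H$ there. It follows that $H=H^\sim$ and $C^\sim HC=H$ identically.

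Write $H=F^\sim F$ by Lemma~\ref{lem:spec}, and let $U_h=FCF^{-1}$. Then $U_h^\sim U_h=I$, and $U_h$ has characteristic polynomial $h$. Let $U$ be the direct sum of the $U_h$ over all factors, counted with multiplicity. Since $U^\sim U=I$, the matrix $U$ is bounded on the imaginary axis and has no poles on $j\Rb$. By continuity, $U(j\omega)$ is unitary with eigenvalues $e^{2j\phi_k(\omega)}$ for every $\omega\in\Rb$.

The function $\gamma=(\phi_1+\phi_m)/2$ is continuous and odd, and $\cos(\phi_k-\gamma)$ has a positive lower bound on $\Rb$. As a function of $z=(1-j\omega)/(1+j\omega)$ on the unit circle, $e^{j\gamma}$ has real Fourier coefficients. A Fej\'er mean of high enough order is therefore a real rational function $\alpha(s)$, without poles on $j\Rb$, such that $\operatorname{Re}(\bar\alpha e^{j\phi_k})>0$ there for all $k$. Put
\[
R=\alpha I+\alpha^\sim U .
\]
On $j\Rb$ this matrix is normal, with eigenvalues
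\[
\alpha+\bar\alpha e^{2j\phi_k}=2\operatorname{Re}(\bar\alpha e^{j\phi_k})\,e^{j\phi_k}.
\]
Thus $R$ has the plot $\phi$.

\medskip
\emph{Step 2: removing the excess degree.}
Call a square real rational matrix $T$ \emph{admissible} if $T$ and $T^{-1}$ have no finite imaginary poles and $W=T^\sim RT$ is a polynomial matrix. The least common denominator of the entries of $R$, times $I$, is admissible. Choose an admissible $T$ for which $\deg\det W$ is least. By \eqref{eq:pencil}, $d_\phi$ divides $\det W^\sim$. We claim that the quotient is constant, so that
\begin{equation}\label{eq:mindeg}
\deg\det W=\deg d_\phi .
\end{equation}

Suppose instead that the quotient has an irreducible factor $\nu\in\R[s]$. Since $W(j\omega)$ is nonsingular, $\nu$ has no imaginary root. Its roots thus lie in one open half-plane, and $\nu$ and $\nu^\sim$ are coprime. By \eqref{eq:pencil}, $\det(\lambda W^\sim-W)$ vanishes over the field $\mathbb{K}=\R[s]/(\nu)$. Apply Lemma~\ref{lem:pencil} to $W^\sim$ and $W$ over $\mathbb{K}$, and represent $L$ and $K$ by polynomial matrices.

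There is a $V\in SL_m(\R[s])$ with
\[
V\equiv K\pmod\nu,\qquad V\equiv L^\sim\pmod{\nu^\sim}.
\]
Indeed, over a field, a matrix of determinant one is a product of elementary matrices, each differing from $I$ in one off-diagonal entry. By the Chinese remainder theorem, an elementary matrix modulo one of $\nu,\nu^\sim$ lifts to an elementary polynomial matrix that equals $I$ modulo the other. The product of these lifts is the required $V$.

Let $W_1=V^\sim WV$. Modulo $\nu$ we have $W_1\equiv LWK$ and $W_1^\sim\equiv LW^\sim K$. Hence
\begin{equation}\label{eq:div}
\nu\mid(W_1)_{ab}\ \text{ if }a\ge k,\ b\le k,
\qquad
\nu^\sim\mid(W_1)_{ab}\ \text{ if }a\le k,\ b\ge k .
\end{equation}
Define
\[
D=\diag\Bigl(\frac{\nu^\sim}{\nu}I_{k-1},\ \frac1\nu,\ I_{m-k}\Bigr),\qquad W_2=D^\sim W_1D .
\]
Write $[P]=1$ if the statement $P$ holds, and $[P]=0$ otherwise. Then
\[
(W_2)_{ab}=\nu^{[a<k]-[b\le k]}\,(\nu^\sim)^{[b<k]-[a\le k]}\,(W_1)_{ab}.
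\]
The exponents are at least $-1$, and they equal $-1$ exactly in the respective cases listed in \eqref{eq:div}. So $W_2$ is polynomial and $TVD$ is admissible. But $\det W_2=\det W/(\nu\nu^\sim)$, which contradicts the choice of $T$. This proves \eqref{eq:mindeg}.

\medskip
\emph{Step 3: making the realization stable.}
Multiplying $T$ on the right by a unimodular polynomial matrix preserves admissibility and \eqref{eq:mindeg}. We may thus assume that $T$ becomes column reduced after multiplication by a scalar common denominator. Then
\[
T=B\Lambda,\qquad\Lambda=\diag\bigl((s+1)^{r_1},\dots,(s+1)^{r_m}\bigr),\qquad r_i\in\mathbb{Z},
\]
where $B$ and $B^{-1}$ have no poles on $j\Rb$. The matrix $R_1=B^\sim RB$ has the plot $\phi$, and $W=\Lambda^\sim R_1\Lambda$. Comparing determinants at infinity gives
\begin{equation}\label{eq:sumr}
2(r_1+\dots+r_m)=\deg\det W=\deg d_\phi .
\end{equation}

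By Lemma~\ref{lem:WH}, $R_1=Y^\sim\diag(z^{\kappa_i})X$. The matrix
\[
G:=(Y^\sim)^{-1}R_1Y^{-1}=\diag(z^{\kappa_i})XY^{-1}
\]
is congruent to $R_1$ at every point of $j\Rb$. Each diagonal entry $G_{ii}(j\omega)$ is therefore nonzero and has a unique argument in $[\phi_m(\omega),\phi_1(\omega)]$. This argument is continuous on the circle $\Rb$, so $G_{ii}$ has winding number zero. Since $(XY^{-1})_{ii}$ is stable, the argument principle gives $\kappa_i\le0$. The function $\det G$ has the continuous argument $\Sigma\phi$, and the same principle gives $\sum_i\kappa_i=0$. Hence every $\kappa_i$ is zero.

Normalize $X(\infty)=I$, moving a constant factor into $Y$. By Liouville's theorem, the factorization $R_1=Y^\sim X$ is then unique. Conjugating the coefficients gives another such factorization, so $X$ and $Y$ are real. Thus $G=XY^{-1}$ belongs to $\mathcal{G}_m$ and has the plot $\phi$.

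Finally, put $N=X\Lambda$ and $M=Y\Lambda$, so that $G=NM^{-1}$ and $W=M^\sim N$. The matrices $N^{\pm1}$ and $M^{\pm1}$ have no finite poles in the closed right half-plane. The identities
\[
N=(M^\sim)^{-1}W,\qquad M=(N^\sim)^{-1}W^\sim
\]
show that $N$ and $M$ have none in the left half-plane either. They are therefore polynomial matrices. Since $\det Y$ is finite and nonzero at infinity, \eqref{eq:sumr} gives
\[
\deg G\le\deg\det M=r_1+\dots+r_m=\tfrac12\deg d_\phi .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $g$ be a real or complex form of degree $m$ in $(\cos\theta,\sin\theta)$. Its polarization $\hat g(\zeta_1,\dots,\zeta_m)$ is the unique symmetric function that is linear in each pair $(\cos\zeta_l,\sin\zeta_l)$ and satisfies $\hat g(\theta\one)=g(\theta)$. If $e^{jm\theta}g(\theta)=h(e^{2j\theta})$ with $h(\lambda)=\sum_kh_k\lambda^k$, then
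\begin{equation}\label{eq:polar}
\hat g(\zeta)=e^{-j\Sigma\zeta}\sum_{k=0}^mh_k\binom mk^{-1}e_k(e^{2j\zeta}).
\end{equation}
Polarization is linear in $g$, and the polarization of $g(\cdot+\tau)$ is $\hat g(\cdot+\tau\one)$.

For $g=f_y$ with $y\in\R^m$, all roots of $h$ have modulus one. Lemma~\ref{lem:GWS}, applied to the open unit disc, gives
\begin{equation}\label{eq:stable}
\hat f_y(\zeta)\ne0\quad\text{if }\operatorname{Im}\zeta_l>0\text{ for all }l .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
\emph{Existence and uniqueness.} For $x,y\in\R^m$, average over the permutations $\sigma$ of $\{1,\dots,m\}$ to define
\[
P_{x,y}(\theta)=\frac1{m!}\sum_\sigma\prod_{l=1}^m\sin(\theta-x_l-y_{\sigma(l)})
=\hat f_y(\theta\one-x)=\hat f_x(\theta\one-y).
\]
Expansion by \eqref{eq:fx} gives
\begin{equation}\label{eq:conv}
P_{x,y}(\theta)=(2j)^{-m}e^{-j(\Sigma x+\Sigma y)}\sum_{k=0}^m(-1)^k\frac{e_k(e^{2jx})\,e_k(e^{2jy})}{\binom mk}\,e^{j(m-2k)\theta}.
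\end{equation}
In particular, $P_{x,\eta\rho}=S_\eta f_x$.

By \eqref{eq:stable} and conjugation, all zeros of $P_{x,y}$ are real. By \eqref{eq:conv}, there are $m$ of them modulo $\pi$, and their sum is $\Sigma x+\Sigma y$ modulo $\pi$. List all the zeros, with multiplicity, as a nonincreasing sequence $(t_i)_{i\in\mathbb{Z}}$ with $t_{i+m}=t_i-\pi$. Advancing a window of $m$ consecutive terms by one place lowers its sum by $\pi$. So exactly one window has the sum $\Sigma x+\Sigma y$. Denote it by $x\star y$.

This vector lies in the closure $\overline{\mathcal{A}}$, and $P_{x,y}=f_{x\star y}$, since the two forms have the same zeros and the same coefficient of $e^{jm\theta}$. Any $w\in\overline{\mathcal{A}}$ with $f_w=P_{x,y}$ is a window, so $x\star y$ is the only such vector with the given sum. The map $(x,y)\mapsto x\star y$ is locally bounded and has a closed graph, so it is continuous. Also, $x\star0=x$ for $x\in\mathcal{A}$. We set $x^\eta=x\star\eta\rho$. Part (a) will show that it lies in $\mathcal{A}$.

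\medskip
\emph{Part (a).} Let $y=\eta\rho$ and $P=P_{x,y}$. Since $2m\eta\le\pi$, the zeros of $f_y$ are simple and at least $2\eta$ apart. Let $g$ be either $f_y'$, or $f_y(\cdot+\tau)$ with $0<\tau<2\eta$. At each zero of $f_y$, the value of $g$ is nonzero and has the sign of $f_y'$. Therefore $g+jf_y$ has no real zero, and its argument increases by $\pi$ between consecutive zeros of $f_y$. Over an interval of length $\pi$, the argument of $g-jf_y$ thus changes by $-m\pi$.

It follows that the polynomial $h$ defined by $h(e^{2j\theta})=e^{jm\theta}(g-jf_y)(\theta)$ has no zero on the unit circle and has winding number zero there. So it has no zero in the closed unit disc. By Lemma~\ref{lem:GWS} and \eqref{eq:polar}, $\hat g$ and $\hat f_y$ have no common real zero. Now take $\zeta=\theta\one-x$. The first choice of $g$ shows that $P(\theta)$ and $P'(\theta)$ never vanish together. The second shows the same for $P(\theta)$ and $P(\theta+\tau)$. Hence the zeros of $P$ are simple and at least $2\eta$ apart, which is (a).

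\medskip
\emph{Parts (b) and (c).} Let $y\in\R^m$ be arbitrary. We first show that at a real zero $\zeta$ of $\hat f_y$, no two partial derivatives have opposite signs. Otherwise there is a vector $v$ with positive entries such that $\nabla\hat f_y(\zeta)\cdot v=0$. Since the gradient is nonzero, the holomorphic implicit function theorem gives zeros of the form $\zeta+jtv+O(t^2)$. For small $t>0$, this contradicts \eqref{eq:stable}.

Let $\theta$ be a simple zero of $P_{x,y}$. It is locally a smooth function of $(x,y)$. Differentiating $\hat f_y(\theta\one-x)=0$ gives
\[
\frac{\partial\theta}{\partial x_l}=\frac{\partial_l\hat f_y(\theta\one-x)}{\sum_i\partial_i\hat f_y(\theta\one-x)} .
\]
These $m$ numbers are nonnegative and sum to one. Since $P_{x,y}$ is symmetric in $x$ and $y$, the same holds for the numbers $\partial\theta/\partial y_l$.

Fix $y=\eta\rho$, and move from $x$ to $\tilde x$ along a segment in unit time. The zeros stay simple by (a), so each entry of $x\star y$ moves with speed at most $\|x-\tilde x\|_\infty$. This proves (b).

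Next, fix $x$ and let $y=t\rho$ with $0<t\le\eta$. The zeros are again simple by (a), so each entry of $x\star t\rho$ moves with speed at most $\|\rho\|_\infty=m-1$. Since $x\star t\rho\to x$ as $t\to0$, this proves (c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZRQK} D. Zhao, A. Ringh, L. Qiu, S. Z. Khong, Low phase-rank approximation, arXiv:2011.14811, 2020.
\bibitem{KCW} T. Kim, H. Choi, Y. Wei, Low T-phase rank approximation of third order tensors, arXiv:2602.12121, 2026.
\bibitem{CWKQ} W. Chen, D. Wang, S. Z. Khong, L. Qiu, Phase analysis of MIMO LTI systems, arXiv:1904.03212, 2019.
\bibitem{SLA} H. Sandberg, A. Lanzon, B. D. O. Anderson, Model approximation using magnitude and phase criteria: implications for model reduction and system identification, Int. J. Robust Nonlinear Control 17 (2007) 435--461.
\bibitem{GA} M. Green, B. D. O. Anderson, Model reduction by phase matching, Math. Control Signals Systems 2 (1989) 221--263.
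\bibitem{HV} J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. 60 (2007) 654--674.
\bibitem{GIK} J. S. Geronimo, P. Iliev, G. Knese, Polynomials with no zeros on a face of the bidisk, J. Funct. Anal. 270 (2016) 3505--3558.
\bibitem{Knese} G. Knese, Determinantal representations of semi-hyperbolic polynomials, arXiv:1308.6556, 2013.
\bibitem{GKVW} A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov, H. J. Woerdeman, Stable and real-zero polynomials in two variables, Multidimens. Syst. Signal Process. 27 (2016) 1--26.
\bibitem{Langton} S. G. Langton, Valuative criteria for families of vector bundles on algebraic varieties, Ann. of Math. 101 (1975) 88--110.
\bibitem{CG} K. Clancey, I. Gohberg, Factorization of Matrix Functions and Singular Integral Operators, Birkh\"auser, 1981.
\bibitem{Nuij} W. Nuij, A note on hyperbolic polynomials, Math. Scand. 23 (1968) 69--72.
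\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, Finite free convolutions of polynomials, Probab. Theory Related Fields 182 (2022) 807--848.
\bibitem{Suffridge} T. J. Suffridge, Starlike functions as limits of polynomials, in: Advances in Complex Function Theory, Lecture Notes in Math. 505, Springer, 1976.
\bibitem{BKS} P. Br\"and\'en, I. Krasikov, B. Shapiro, Elements of P\'olya-Schur theory in the finite difference setting, Proc. Amer. Math. Soc. 144 (2016) 4831--4843.
\bibitem{LR} J. Leake, N. Ryder, Connecting the $q$-multiplicative convolution and the finite difference convolution, arXiv:1712.02499, 2017.
\bibitem{Kailath} T. Kailath, Linear Systems, Prentice-Hall, 1980.
\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong, L. Qiu, On the phases of a complex matrix, Linear Algebra Appl. 593 (2020) 152--179.
\bibitem{Youla} D. C. Youla, On the factorization of rational matrices, IRE Trans. Inform. Theory 7 (1961) 172--189.
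\bibitem{RS} Q. I. Rahman, G. Schmeisser, Analytic Theory of Polynomials, Oxford University Press, 2002.
\bibitem{CLR} M.-D. Choi, T.-Y. Lam, B. Reznick, Real zeros of positive semidefinite forms I, Math. Z. 171 (1980) 1--26.
\bibitem{Peller} V. V. Peller, Hankel Operators and Their Applications, Springer, 2003.
\end{thebibliography}

\end{document}
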